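# Common Randomness in Random Access Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code for the random access channel (RAC) of Yavas, Kostina, and Effros must meet one error constraint for each number $k=0,\dots,K$ of active transmitters. Their construction uses common randomness to select the codebook. They show that $K+1$ codebooks always suffice and ask whether one does.

We show that one suffices for their achievability theorem. Any random code with $M$ independent codewords and a fixed test for inactivity can be replaced by a single code, at an additive cost of $O(K^{3/2}\sqrt{\log M/M})$ in error probability.

Optimal codes can need common randomness. For every $K\ge2$, we construct a RAC satisfying their assumptions on which, at arbitrarily small error probabilities, $K$ codebooks are needed to avoid a first-order loss. All $K+1$ are needed if inactivity must be detected after one channel use. If the errors may rise from $\epsilon$ to a fixed $\epsilon'\in(\epsilon,1)$, the worst-case number of codebooks is $\Theta(\log K)$. Over finite-alphabet RACs satisfying their assumptions, the worst-case asymptotic factor by which a single code lengthens the decoding times is exactly $1/(1-\epsilon)$. When one input distribution is optimal for every $k$, a single code can still lose an arbitrarily large factor in the second-order term. For large $K$ and suitable decoding times, a first-order loss also occurs on the binary OR channel.

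## I. Introduction

The random coding argument ends by observing that some codebook is at least as good as the average. That step fails when a code has several constraints to meet, because different codebooks may meet different constraints.

Random access is such a problem. Building on Polyanskiy's identical-encoder model [2], Yavas, Kostina, and Effros [1] study a channel used by an unknown number $k\le K$ of transmitters. The receiver must recover all messages at a time $n_k$ with error probability at most $\epsilon_k$. Their code meets the $K+1$ constraints on average over a random variable $U$ known to all terminals. They prove that $U$ never needs more than $K+1$ values [1, Th. 8], and they leave open whether a single code suffices [1, Sec. II-C].

### A. Contributions and Related Works

The question has two readings, and their answers differ.

The first asks whether a single code attains the performance proved in [1]. It does. Theorem 1 derandomizes any ensemble with independent codewords and a fixed inactivity test, without changing the message size or the decoding times.

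The second asks whether single codes attain everything that codes with common randomness attain. They do not. For finite-alphabet channels satisfying the assumptions of [1], Theorems 2–4 give matching bounds on the number of codebooks needed and on the cost of using only one. Theorem 5 gives a second-order separation when one input distribution is optimal for every $k$. Theorem 6 treats the OR channel.

The cardinality bound in [1] refines an argument of Polyanskiy, Poor, and Verdú [3]. Later work on Gaussian random access also keeps common randomness or mixes several codebooks [4]–[6]. The closest positive result is due to Chen, Effros, and Kostina [7], who obtain a single third-order-optimal code for random access *source* coding. Derandomization by Markov's inequality, as in [8], multiplies the error probabilities by a factor that grows with the number of constraints. We know of no earlier lower bound on the common randomness of a RAC code.

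Several of our tools are classical.

- Theorem 1 combines McDiarmid's inequality [9] with a purification step in the spirit of Dvoretzky, Wald, and Wolfowitz [10]. The vertex argument in that step is familiar from constrained decision processes [11].
- Theorem 3(a) is Ahlswede's elimination technique [12]. Logarithmic bounds on the support of strategies in matrix games go back to Althöfer [13]. What is new in Theorem 3(b) is the realization of such a game by a memoryless RAC, with a converse for arbitrary codes.
- Theorem 5 uses capacity-achieving inputs with different dispersions, which Wagner, Shende, and Altuğ [14] exploit for coding with feedback.

### B. Paper Organization

Section II defines the model, and Section III states the results. Section IV constructs single codes. Section V constructs the channels and proves the lower bounds. Section VI discusses the scope of the results, and Section VII concludes.

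## II. Problem Setup

We write $[k]=\{1,\dots,k\}$ and $[i:j]=\{i,\dots,j\}$. Logarithms are to base 2, except for $\ln$. Inequalities between vectors hold coordinatewise. Throughout, $K<\infty$, and $o(1)$ refers to $M\to\infty$.

### A. Assumptions on the Channel

A RAC is a family of memoryless channels $P_{Y_k|X_{[k]}}$, $0\le k\le K$, whose common input alphabet contains a silence symbol $0$. Each channel is invariant under permutations of its inputs. Fixing one input to $0$ gives the channel with one fewer transmitter. Alphabets are standard Borel, and the RAC is *finite* if they are finite.

### B. Code Definition

An $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code [1, Def. 1] has decoding times $n_0<\dots<n_K$ and common randomness $U\in\mathcal U$. All transmitters use the same encoder $\mathsf f(U,\cdot):[M]\to\mathcal X^{n_K}$, and their messages are independent and uniform. At time $n_t$, the decoder $\mathsf g_t(U,\cdot)$ either outputs $t$ messages and stops, or continues.

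With $k$ active transmitters, *success* means that the receiver first stops at $n_k$ and outputs the transmitted messages up to order. Its probability $s_k$ must be at least $1-\epsilon_k$.

A *single code* has $|\mathcal U|=1$. We call $|\mathcal U|$ the number of codebooks, with the understanding that each value of $U$ also fixes the decoders. The vector $(s_0,\dots,s_K)$ of any code is the average of the vectors of its single codes.

For a positive vector $\tau=(\tau_1,\dots,\tau_K)$, a code is *$\tau$-fast* if $n_k\le\tau_k\log M$ for all $k\in[K]$.

### C. Assumptions on the Input Distribution

For inputs drawn i.i.d. from $P_X$, let $I_k=I_k(P_X)=I(X_{[k]};Y_k)$, and let $V_k$ be the variance of the corresponding information density. We call $P_X$ *admissible* if it satisfies the assumptions of [1, Sec. II-E]. For a finite RAC, these are as follows.

- *Friendliness:* $I_s\ge I(X_{[s]};Y_k|X_{[s+1:k]})$ for $s\le k$.
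- *Interference:* $X_{[s]}$ and $X_{[s+1:t]}$ are dependent given $Y_k$ for $1\le s<t\le k$.
- *Nondegeneracy:* $P_{Y_k}\ne P_{Y_0}$ and $V_k>0$ for $k\in[K]$.

A RAC is *admissible* if some $P_X$ is admissible, which is the condition imposed in [1]. It is *uniformly friendly* if friendliness holds for every $P_X$.

For admissible $P_X$ and fixed $\epsilon_k\in(0,1)$, [1, Th. 1] gives codes with $n_0=O(\log n_1)$ and

$$k\log M=n_kI_k-\sqrt{n_kV_k}\,Q^{-1}(\epsilon_k)-\tfrac12\log n_k+O(1),\qquad k\in[K],\tag{1}$$

where $Q$ is the Gaussian tail function. Friendliness and interference imply that $I_k/k$ decreases in $k$ [1, Lemma 1]. For every $P_X$,

$$I(X_{[s]};Y_k|X_{[s+1:k]})\ge\tfrac sk I_k,\tag{2}$$

because the chain-rule terms $I(X_j;Y_k|X_{[j-1]})$ are nondecreasing in $j$.

## III. Main Results

### A. A Non-asymptotic Achievability Result

**Theorem 1.** Consider an $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code for any RAC. Suppose that the codewords $\mathsf f(U,1),\dots,\mathsf f(U,M)$ are independent and that $\mathsf g_0$ does not depend on $U$. Then there is a single code with the same $M$, decoding times, and $\epsilon_0$, whose other error probabilities are at most

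$$\epsilon_k+4k\sqrt{\frac{K\ln(M+1)}{M}},\qquad k\in[K].\tag{3}$$

Its codebook can be chosen to satisfy any given constraint that the random codebook satisfies almost surely.

For $M=2^{100}$ and $K=1000$, the added term is below $10^{-9}$. The theorem applies in particular to the non-asymptotic bound [1, Th. 2] with $K<\infty$.

**Corollary 1.** For every admissible $P_X$, single codes achieve (1).

### B. The Number of Codebooks

**Theorem 2.** For every $K\ge2$ and $\epsilon>0$, there exist a finite, admissible, uniformly friendly RAC, a vector $\tau$, a constant $c>0$, and $\epsilon_0,\dots,\epsilon_K\in(0,\epsilon)$ such that the following hold for all large $M$.

(a) There is a $\tau$-fast code with these error probabilities, $n_0=1$, and $|\mathcal U|=K+1$.

(b) Every $(1+c)\tau$-fast code with these error probabilities has $|\mathcal U|\ge K$. If $n_0=1$, it has $|\mathcal U|\ge K+1$.

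Thus [1, Th. 8] cannot be improved for any $K\ge2$. Slack in the error probabilities reduces the requirement to $\log\log K+O(1)$ bits of common randomness, and no further.

**Theorem 3.** Fix $0<\epsilon<\epsilon'<1$.

(a) Any code with all errors at most $\epsilon$ can be replaced by one with the same $M$ and decoding times, all errors at most $\epsilon'$, and
$$|\mathcal U|\le1+\frac{\ln(K+1)}{2(\epsilon'-\epsilon)^2}.$$

(b) For every large $K$, there exist a finite, admissible, uniformly friendly RAC, a vector $\tau$, and $c>0$ with the following property. For all large $M$, there is a $\tau$-fast code with all errors at most $\epsilon$, while every $(1+c)\tau$-fast code with all errors at most $\epsilon'$ has
$$|\mathcal U|>\frac{\ln(K/2)}{\ln(2e/\epsilon)}.$$

### C. The Cost of a Single Code

**Theorem 4.** Fix $\epsilon\in(0,1)$.

(a) Suppose that a finite admissible RAC has $\tau$-fast codes with all errors at most $\epsilon$ for infinitely many $M$. Let $\rho>1/(1-\epsilon)$ and $\delta>0$. Then for all large $M$, it has a $\rho\tau$-fast single code with all errors at most $\delta$.

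(b) Let $0<\rho<1/(1-\epsilon)$, $u\ge1$, and $\epsilon'<1$. There exist $K$, a finite admissible RAC, and a vector $\tau$ with the following property. For all large $M$, there is a $\tau$-fast code with all errors at most $\epsilon$, while every $\rho\tau$-fast code with $|\mathcal U|\le u$ has an error probability above $\epsilon'$.

If one admissible $P_X$ achieves every sum capacity, then single codes attain all those capacities by Corollary 1. Common randomness can still affect the second-order term.

**Theorem 5.** For every $\epsilon>0$ and $A\ge1$, there is a finite RAC with $K=2$ on which one admissible $P_X$ achieves both sum capacities, each equal to one bit, and which has the following property. There are $\epsilon_0,\epsilon_1,\epsilon_2\in(0,\epsilon)$ and $\beta_1,\beta_2>0$ such that, for all large $M$, a code with $|\mathcal U|=2$ achieves these errors with

$$n_k\le k\log M+\beta_k\sqrt{\log M},\qquad k=1,2.$$

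No single code does so, even if both $\beta_k$ are multiplied by $A$.

### D. An Example RAC

The OR RAC has binary inputs and output $Y_k=\max_{j\le k}X_j$, with $Y_0=0$. It is uniformly friendly, since a known additional input either leaves the output unchanged or fixes it. Every Bernoulli$(p)$ input with $0<p<1$ satisfies interference. It is admissible if $(1-p)^k\ne\frac12$ for all $k$.

**Theorem 6.** For every integer $J\ge2$ and $\eta\in(0,1)$, there are $K$, $\tau$, and $c>0$ such that the following hold on the OR RAC for all large $M$. There is a $\tau$-fast code with $|\mathcal U|=J$ and all errors at most $1/J+\eta$. Every $(1+c)\tau$-fast code has an error probability of at least $(1-\eta)/|\mathcal U|$.

## IV. Single Codes and Their Performance

### A. Proofs of Theorem 1 and Corollary 1

Assume that $M\ge\max\{K,2\}$, since (3) is otherwise trivial. Keep $\mathsf g_0$ fixed.

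*Choosing the codebook.* For a codebook $\mathsf c$ and a probability vector $\lambda$ on $[K]$, define

$$h_\lambda(\mathsf c)=\sup_{\mathsf g_1,\dots,\mathsf g_K}\ \sum_{k=1}^K\frac{\lambda_k}{k}\big(s_k(\mathsf c,\mathsf g)-1+\epsilon_k\big).$$

The supremum can be restricted to decision sets in countable generating algebras, so $h_\lambda$ is measurable. Its mean over the random codebook is nonnegative.

For fixed decoders, changing one codeword changes $s_k$ by at most $k/M$, which bounds the probability that the codeword is sent. It therefore changes $h_\lambda$ by at most $1/M$. McDiarmid's inequality [9] gives

$$\mathbb P[h_\lambda\le-\xi]\le e^{-2M\xi^2}.$$

Set $\xi=\sqrt{K\ln(M+1)/(2M)}$. At most $(M+1)^{K-1}$ vectors $\lambda$ have all entries in $\frac1M\mathbb Z$. With positive probability, $h_\lambda>-\xi$ for all of them. Fix such a codebook that also meets the given almost sure constraint.

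The function $h_\lambda$ is 1-Lipschitz in $\lambda$ for the $\ell_1$ norm. Hence $h_\lambda\ge-\xi-K/M$ for every $\lambda$. Apply the minimax theorem to the closed convex hull of the success vectors of this codebook. It yields a finite mixture of decoders with

$$s_k\ge1-\epsilon_k-k(\xi+2K/M),\qquad k\in[K].$$

*Choosing the decoder.* For each $t$, partition the output sequences of length $n_t$ according to the decisions of all decoders in the mixture at times $n_0,\dots,n_t$. This partition is finite. The mixture is equivalent to a sequential rule: if the receiver has not stopped and observes cell $C$ at time $n_t$, it draws its action from a distribution $x_t(\cdot|C)$.

With the rules at the other times fixed, $(s_1,\dots,s_K)$ is affine in $x_t$. The choices of $x_t$ that preserve this vector form a product of simplices cut by $K$ equations. Move to a vertex of this polytope. At most $K$ cells are then randomized. Otherwise, there would be $K+1$ independent two-sided perturbations, and some nonzero combination would preserve all $K$ equations.

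On each randomized cell, let the receiver continue. This leaves $s_k$ unchanged for $k<t$ and cannot decrease it for $k>t$. One cell contributes to $s_t$ at most the largest probability of a message multiset, which is $t!/M^t\le1/M$. Thus $s_t$ falls by at most $K/M$.

Doing this for $t=1,\dots,K$ gives deterministic decoders. The total loss in $s_k$ is at most $k(\xi+3K/M)$, which implies (3). ∎

For Corollary 1, note that the code in [1, Sec. IV-A] has i.i.d. codewords and a fixed $\mathsf g_0$. Increasing the constant $C_k$ in [1, Sec. IV-C] changes only the $O(1)$ term of (1) and leaves a margin of order $n_k^{-1/2}$ in the error probability. The added term in (3) is exponentially small in $n_k$, so it fits within this margin. ∎

### B. Codes With Time-Varying Inputs

We use a *preamble* to tell the receiver the value of $k$. Fix a code satisfying (1) with small error probabilities and a constant message size $M'$. Assign to each message in $[M]$ an independent uniform index in $[M']$. Each transmitter first sends the entire codeword of its index. The stopping time of the fixed code then estimates $k$. The preamble has constant length, and its error probability can be made as small as desired.

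**Lemma 1.** Fix a finite admissible RAC, a set $\mathcal K\subseteq[K]$, and $\gamma,\delta>0$. For each $M$, let $0<n_1<\dots<n_K=O(\log M)$, and let $P_1,\dots,P_{n_K}$ belong to a fixed finite set of input distributions. Suppose that

$$\sum_{i\le n_k}I_k(P_i)\ge(1+\gamma)k\log M,\qquad k\in\mathcal K.$$

Then for large $M$, there is a single code with decoding times $n_k+O(1)$ and errors at most $\delta$ for $k\in\mathcal K\cup\{0\}$.

*Proof.* After the preamble, draw symbol $i$ of every codeword independently from $P_i$. Given $k$, the receiver looks for a unique $k$-set of messages such that every nonempty $s$-subset has information density above $(1+\gamma/2)s\log M$, conditioned on the remaining codewords of the set.

The transmitted messages are distinct with probability $1-o(1)$. By (2) and Chebyshev's inequality, they pass with probability $1-o(1)$. There are at most $2^kM^s$ sets with exactly $s\ge1$ untransmitted messages. By Markov's inequality, each passes with probability at most $M^{-(1+\gamma/2)s}$.

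With a sufficiently reliable preamble, the expected sum of the errors over $\mathcal K\cup\{0\}$ is below $\delta$. Some realization has sum below $\delta$. ∎

### C. Proof of Theorem 4(a)

Choose $1/(1-\epsilon)<\rho'<\rho''<\rho$. Take one of the given codes, with message size $M_0$ so large that

$$(1-\epsilon)\log M_0-\log(2\cdot K!)\ge(\log M_0)/\rho'.$$

We may assume that $\mathcal U$ is finite [1, Th. 8]. Given $U=v$, the inputs at time $i$ are i.i.d. with some distribution $P_{i,v}$. Fano's inequality for unordered decoding and memorylessness give

$$\sum_{i\le n_k}\mathbb E[I_k(P_{i,U})]\ge(1-\epsilon)k\log M_0-\log(2\cdot k!)\ge\frac{k\log M_0}{\rho'}.$$

Replace each time $i$ by $N=\lceil\rho''\log M/\log M_0\rceil$ slots. Use $P_{i,v}$ in a fraction $P_U(v)$ of them, up to rounding. The information accumulated by time $Nn_k$ is at least $(\rho''/\rho')k\log M-O(1)$. Lemma 1 gives a single code with decoding times $Nn_k+O(1)\le\rho\tau_k\log M$. ∎

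## V. The Channels and Their Converses

### A. Channel Design

Fix a finite set of *labels*, integers $D$ and $q$, and an erasure probability $\zeta\in[0,1)$. Let $d$ map label multisets of size at most $K$ to $\{0,\dots,D\}$.

In the *packet RAC*, an input is either silence or a label together with a payload in $[q]^D$. Let $\mu$ be the multiset of labels of the nonsilent inputs. With probability $\zeta$, the output is an erasure. Otherwise, it consists of $\mu$ and the multiset of the length-$d(\mu)$ prefixes of the payloads.

To check admissibility, let $P_X$ put mass $2/3$ on silence and $1/3$ on one other input. An unerased output is then equivalent to the number of nonsilent inputs.

- Friendliness holds with equality, since known inputs can be subtracted.
- Interference holds because, given a count of one, two disjoint groups cannot both contain a nonsilent input, although either can.
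- The counts $0$ and $k$ have different information densities, and $P_{Y_k}\ne P_{Y_0}$.

If adding a label to a nonempty multiset never increases $d$, the RAC is also uniformly friendly. Indeed, $Y_k$ is then a function of $Y_s$ and $X_{[s+1:k]}$, and data processing applies.

Set

$$\nu=\frac{\log M}{(1-\zeta)\log q}.$$

For a single code and $w\in[M]^k$, let $\mu_i(w)$ be the label multiset in slot $i$. Define the *load*

$$G_k(w)=\sum_{i\le n_k}|\mu_i(w)|\,d(\mu_i(w)).$$

Given integers $r_1\ge\dots\ge r_K\ge1$, call a nonempty multiset $\mu$ *accepted* if $d(\mu)\ge r_{|\mu|}$. For a distribution $p$ on labels, let $a_k(p)$ be the probability that $k$ i.i.d. labels form an accepted multiset. Write $a(p)=(a_1(p),\dots,a_K(p))$, and define the vectors

$$v(p,0)=(1-\zeta,\ a(p)),\qquad v(p,1)=(1,\ (1-\zeta)a(p)),$$

indexed by $k=0,\dots,K$.

**Lemma 2.** Fix $\gamma\in(0,\frac12)$, $T>0$, and all the above parameters except $q$. For every large enough $q$, the following hold.

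(a) Uniformly over single codes with $n_K\le T\nu$, and for every $k\in[K]$,
$$\mathbb P\big[\text{success},\ G_k(W_{[k]})\le(1-\gamma)k\nu\big]=o(1).$$

(b) For every $p$ and $b\in\{0,1\}$, there are single codes with $n_0=1$, $n_k=\lceil(1+\gamma)\nu/r_k\rceil+k$, and success vector at least $v(p,b)-o(1)$.

*Proof.* (a) Given $w$, the number of received payload symbols has mean $(1-\zeta)G_k(w)$ and variance $O(\nu)$. On the event in question, except with probability $o(1)$, it is at most

$$m=(1-\zeta)(1-\gamma)k\nu+\nu^{2/3}.$$

Let $F$ be one plus the number of label multisets. At most $F^{T\nu}q^m$ output sequences contain at most $m$ payload symbols. Each contributes at most $k!/M^k$ to the success probability. Their total contribution is at most

$$k!\,F^{T\nu}q^{-\gamma(1-\zeta)k\nu+\nu^{2/3}},$$

which tends to zero if $q$ is large.

(b) Assign labels to the messages in proportions $p+o(1)$. Each codeword uses its label in every slot, with independent uniform payloads. Any unerased output reveals $k$. At time 1, the receiver stops if it sees the empty multiset, or if it sees an erasure and $b=1$. At time $n_k$, it lists the messages whose prefixes appear in every unerased slot.

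Suppose that the transmitted labels are accepted. An untransmitted message then survives each unerased slot with probability at most $Kq^{-r_k}$. With probability $1-o(1)$, at least $(1-\zeta)n_k-\nu^{2/3}$ slots are unerased. Moreover,

$$M\,(Kq^{-r_k})^{(1-\zeta)n_k-\nu^{2/3}}\to0$$

whenever $(1+\gamma)(1-\log K/\log q)>1$. Fix payloads for which the sum over $k$ of these decoding error probabilities is $o(1)$. The first erasure is independent of the labels, so the success vector is as claimed. ∎

### B. Embedding a Coordination Game

A *game* is a finite label set together with an arbitrary family of accepted multisets of sizes $1,\dots,K$. The next lemma builds a channel on which a single code does no better than players who choose their labels independently from a common distribution.

**Lemma 3.** Fix $K\ge2$, a game, $\zeta\in[0,1)$, and $\eta\in(0,1)$. There exist a finite, admissible, uniformly friendly RAC, a vector $\tau$, and $c>0$ such that the following hold.

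(a) For each $(p,b)$ and all large $M$, there is a $\tau$-fast single code with $n_0=1$ and success vector at least $v(p,b)-\eta$. Its decoding times do not depend on $(p,b)$.

(b) For all large $M$, every $(1+c)\tau$-fast single code satisfies $(s_1,\dots,s_K)\le a(p)+\eta$ for some $p$. If $n_0=1$, it satisfies $(s_0,\dots,s_K)\le v(p,b)+\eta$ for some $(p,b)$.

*Proof.* Take $D=2K$ and $r_k=2K-k$. Set $d(\mu)=r_{|\mu|}$ if the game accepts $\mu$, and $d(\mu)=r_{|\mu|}-1$ otherwise. Adding a label never increases $d$, so the RAC is uniformly friendly.

Choose $\gamma$ with $16K^3\gamma<\eta$, and choose $q$ by Lemma 2 with $T=3$. Define $\tau$ and $c$ by

$$\tau_k\log M=\frac{(1+2\gamma)\nu}{r_k},\qquad 1+c=\frac{1+3\gamma}{1+2\gamma}.$$

Part (a) follows from Lemma 2(b).

For (b), call a slot *good* for $w\in[M]^k$ if all $k$ inputs are nonsilent and their labels are accepted. Call it *bad* otherwise. The integers $jr_j$ strictly increase for $j\le K$. Hence a good slot adds $kr_k$ to the load, and a bad slot adds at most $kr_k-1$.

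Call $w$ *heavy* if $G_k(w)>(1-\gamma)k\nu$. The number of bad slots of a heavy vector among the first $n_k$ is at most

$$kr_kn_k-(1-\gamma)k\nu\le4\gamma K\nu.$$

The existence of a heavy vector also forces $n_k\ge m:=\lceil\nu/(4K)\rceil$.

If there are no heavy vectors for any $k$, let $p$ be arbitrary. Otherwise, averaging over $i\in[m]$ gives one slot $i$ with

$$\sum_{k=1}^K\mathbb P\big[W_{[k]}\text{ is heavy and slot }i\text{ is bad}\big]\le16K^3\gamma.\tag{4}$$

The inputs in slot $i$ are i.i.d., and their distribution does not depend on $k$. Let $p$ be the resulting label distribution, with the mass of silence moved to any label. Slot $i$ is good with probability at most $a_k(p)$. In either case,

$$\mathbb P[W_{[k]}\text{ is heavy}]\le a_k(p)+16K^3\gamma,\qquad k\in[K].$$

Lemma 2(a) now gives the first claim.

Suppose that $n_0=1$. If $\mathsf g_0$ continues on an erasure, then $s_0\le1-\zeta$, and we take $b=0$. If it stops, then success with $k\ge1$ requires an unerased first slot. That event has probability $1-\zeta$ and is independent of the messages, so we take $b=1$. ∎

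### C. Proof of Theorem 2

Choose an integer $N$ with $\delta=1/N<\min\{\epsilon/3,\,1/(K+1)\}$, and set $\zeta=\delta$. The labels are divided into modes $1,\dots,K$. Mode 2 has $N$ labels, and every other mode has one. A multiset is accepted if and only if its labels all belong to one mode $m$ and

- for $m\ne2$, its size is not $m$;
- for $m=2$, it is not a pair of equal labels.

Let $\phi(p)=\mathbf 1-a(p)$, and let $p^{(m)}$ be uniform on mode $m$. Put $\delta_2=\delta$ and $\delta_m=1$ for $m\ne2$. Then $\phi(p^{(m)})$ equals $\delta_m$ in coordinate $m$ and is zero elsewhere.

For a general $p$, let $z_m$ be the mass of mode $m$, and let $\Delta=\sum_mz_m(1-z_m)$. For $k\ne2$, a $k$-tuple whose first label has mode $k$ is rejected, so $\phi_k(p)\ge z_k$. By the Cauchy–Schwarz inequality, $\phi_2(p)\ge\Delta+\delta z_2^2$. Therefore

$$\sum_{k=1}^K\frac{\phi_k(p)}{\delta_k}\ge N\Delta+z_2^2+1-z_2\ge1+(N-1)\Delta\ge1.\tag{5}$$

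The left side equals 1 only for $p=p^{(1)},\dots,p^{(K)}$.

Let $\Lambda=\sum_k1/\delta_k$, and define

$$\Psi(s)=s_0+\frac1{\Lambda-1}\sum_{k=1}^K\frac{s_k}{\delta_k}.$$

By (5), $\Psi(v(p,b))\le2-\zeta$, with equality exactly when $p$ is some $p^{(m)}$. A mixture of the $2K$ vectors $v(p^{(m)},b)$ with weights $\omega_{m,b}$ has

$$s_0=1-\zeta+\zeta\theta,\qquad s_k=1-\zeta\theta-\delta_ky_k,\tag{6}$$

where $\theta=\sum_m\omega_{m,1}$ and $y_m=\omega_{m,0}+(1-\zeta)\omega_{m,1}$.

For $0\le\theta<\delta$, let $s^*$ be the mixture with

$$\omega_{m,0}=\delta\ \ (m\ne2),\qquad\omega_{2,1}=\theta,\qquad\omega_{2,0}=1-(K-1)\delta-\theta,$$

and all other weights zero. It has $y_m\ge\delta$ for every $m$.

*$K$ components are needed.* First let $\theta=0$. By (5), any mixture of vectors $a(p)$ that dominates $(s_1^*,\dots,s_K^*)$ equals it and uses only the $p^{(m)}$. Their weights must be $y_m>0$, so all $K$ occur. The set of vectors dominated by mixtures of $K-1$ vectors $a(p)$ is closed. We can therefore fix a small $\theta\in(0,\delta)$ for which $K$ components are still needed.

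*$K+1$ components are needed when $s_0$ is included.* The coefficients of $\Psi$ are positive. Hence any mixture of vectors $v(p,b)$ that dominates $s^*$ equals $s^*$ and uses only the $2K$ vectors above. By (6), it has the same $\theta$ and $y_m$ as $s^*$. Since $\omega_{m,1}\le\theta<y_m$, all $K$ weights $\omega_{m,0}$ are positive. Since $\theta>0$, some $\omega_{m,1}$ is positive too.

By closedness again, both conclusions hold with $s^*-2\eta$ in place of $s^*$, for some $\eta\in(0,\delta)$. Set $\epsilon_k=1-s_k^*+\eta<3\delta$, and apply Lemma 3 with this $\eta$. Part (a) of the lemma supplies the $K+1$ single codes. By part (b), any $(1+c)\tau$-fast code with these errors yields a mixture of $|\mathcal U|$ components that dominates $s^*-2\eta$ in the relevant coordinates. ∎

### D. Proof of Theorem 3

For (a), draw $u$ independent values of $U$ and use them with equal probabilities. By Hoeffding's inequality, some error probability exceeds $\epsilon'$ with probability at most $(K+1)e^{-2u(\epsilon'-\epsilon)^2}$. This is less than one when $u$ is the integer part of the stated bound.

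For (b), let $u=\lfloor\ln(K/2)/\ln(2e/\epsilon)\rfloor$ and $N=\lfloor u/\epsilon\rfloor+1$. Then

$$\binom Nu\le(2e/\epsilon)^u\le K/2.$$

We can thus list all $u$-subsets of the label set $[N]$ as sets $T_k$ with distinct indices $k\in(K/2,K]$. Put $T_k=\emptyset$ for the other $k$. Accept a multiset of size $k$ if its labels are all equal and lie outside $T_k$. Apply Lemma 3 with $\zeta=0$ and a small $\eta$.

If $U$ selects a uniform label for everyone to use, all errors are at most $u/N+\eta<\epsilon$.

Now take any $u$ single codes that are $(1+c)\tau$-fast, with their distributions $p$ from Lemma 3(b). Some $T_k$ with $k>K/2$ contains a most likely label of each distribution. Every other label has probability at most $\frac12$. Each of the $u$ codes therefore has

$$s_k\le\sum_{\ell\notin T_k}p(\ell)^k+\eta\le2^{1-K/2}+\eta<1-\epsilon'$$

for large $K$ and small $\eta$. The same bound holds for their mixtures. ∎

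### E. Proof of Theorem 4(b)

Choose $\gamma<\min\{\epsilon,1-\epsilon',\frac12\}$ so small that

$$\rho(1+2\gamma)(1-\epsilon+3\gamma)\le1-\gamma.\tag{7}$$

Let the label set be $[N]$, and let $T_1,\dots,T_J$ be its subsets of size $\lceil\epsilon N\rceil-1$.

For large $N$, any $u$ distributions $\pi_1,\dots,\pi_u$ on $[N]$ admit an index $j$ with

$$\pi_v(T_j)\ge\epsilon-\gamma,\qquad v\in[u].\tag{8}$$

To see this, take all labels that have mass above $N^{-1/2}$ under some $\pi_v$. There are at most $u\sqrt N$ of them. Add each remaining label independently with probability $\epsilon-\gamma/2$. The $\pi_v$-mass of the resulting set has mean at least $\epsilon-\gamma/2$ and variance at most $N^{-1/2}$. By Chebyshev's inequality, with positive probability all $u$ masses are at least $\epsilon-\gamma$ and the set has fewer than $\epsilon N$ elements. Enlarge it to some $T_j$.

Fix an integer $B\ge\gamma^{-2}$, and let $K=B^J$. Place the sizes in $(B^{j-1},B^j]$ in group $j$, and place size 1 in group 1. Use the packet RAC with $\zeta=0$, $D=1$, and all $r_k=1$. For $|\mu|$ in group $j$, set $d(\mu)=1$ if the labels are all equal and lie outside $T_j$. Set $d(\mu)=0$ otherwise.

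Choose $q$ by Lemma 2 with $T=2\rho$, and set $\tau_k\log M=(1+2\gamma)\nu$. By Lemma 2(b), a common uniform label gives $\tau$-fast codes with all errors below $\epsilon$.

Now consider $u$ single codes that are $\rho\tau$-fast, and let $n=\lfloor\rho(1+2\gamma)\nu\rfloor$. For code $v$ and slot $i\le n$, choose a *leading label* that is most frequent among the codewords in that slot. For $i>n_K$, choose it arbitrarily. Let $\pi_v$ be the empirical distribution of these $n$ labels. Take $j$ from (8), and let $k=B^j$.

For each of the $u$ codes, split the load $G_k$ into three parts.

1. Slots with at most $k/B$ nonsilent inputs contribute at most $\gamma kn$.
2. Other slots in which all labels equal the leading label contribute at most $(1-\epsilon+\gamma)kn$, by (8).
3. Any further contribution requires all labels to equal one nonleading label. Given $m\ge1$ nonsilent inputs, this has probability at most $2^{1-m}$. Since $m2^{1-m}\le1$, the total contribution has mean at most $n$. It exceeds $\gamma kn$ with probability at most $1/(\gamma k)\le\gamma$.

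By (7), $G_k\le(1-\gamma)k\nu$ with probability at least $1-\gamma$. Lemma 2(a) gives $s_k\le\gamma+o(1)<1-\epsilon'$ for all $u$ codes at the same $k$. ∎

### F. Proof of Theorem 5

Use the game of Section V-C with $K=2$, and let

$$\phi^*=\delta\,\phi(p^{(1)})+(1-\delta)\,\phi(p^{(2)})=(\delta,\ \delta(1-\delta)).$$

By (5), no $p$ satisfies $\phi(p)\le\phi^*$. By compactness, for small $\gamma>0$, every $p$ has a coordinate with

$$\phi_k(p)\ge\phi_k^*+14\gamma.\tag{9}$$

Take $\gamma<\delta/6$, and set $\epsilon_0=\gamma$ and $\epsilon_k=\phi_k^*/2+3\gamma$ for $k=1,2$. Define

$$\sigma_0^2=1,\qquad\beta_k=\gamma^{3/2}\sigma_{k-1}/A,\qquad\sigma_k^2=\gamma\beta_k^2/2,\qquad k=1,2.$$

Write $L=\log M$.

*The channel.* The distributions on five points with entropy two bits form a connected set, by radial projection from the uniform distribution. They include $(\frac14,\frac14,\frac14,\frac14,0)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$, whose varentropies $\mathrm{Var}[-\log P_Z(Z)]$ are 0 and 1. Every varentropy in $[0,1]$ therefore occurs.

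An input is either silence or a label with a payload in $\mathbb Z_8$. The output is the sum of the payloads and a noise $Z\in\mathbb Z_8$ of entropy two bits. The noise has varentropy $\sigma_{|\mu|}^2$ if the label multiset $\mu$ is accepted, and $\sigma_0^2$ otherwise.

Both sum capacities equal one bit. A fixed label with a uniform payload achieves both. This input satisfies friendliness with equality and has $I(X_1;X_2|Y_2)=1$. It also has $V_k>0$ and $P_{Y_k}\ne P_{Y_0}$, so it is admissible.

*Achievability.* Let $n_k=\lfloor kL+\beta_k\sqrt L\rfloor$. After a preamble, give each message a constant label, in proportions $p+o(1)$, and independent uniform payloads. Let $m=n_k-O(1)$ be the remaining length. Decode the unique $k$-set $w$ with

$$\log\big(8^mP(y^m|w)\big)\ge kL+L^{1/4}.$$

A false set contains an independent uniform payload sequence, so it passes with probability at most $M^{-k}2^{-L^{1/4}}$. Fix the preamble and payloads so that preamble errors, repeated messages, and false sets have total probability at most $\gamma$, summed over $k$.

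The statistic of the true set has mean $m$, and its distribution depends only on the labels. If they are accepted, Chebyshev's inequality bounds the failure probability by $k\sigma_k^2/\beta_k^2+o(1)\le\gamma+o(1)$. Otherwise, the central limit theorem bounds it by $\frac12+o(1)$. The error is thus at most $\phi_k(p)/2+2\gamma+o(1)$. Mixing the codes for $p^{(1)}$ and $p^{(2)}$ with weights $\delta$ and $1-\delta$ achieves the errors $\epsilon_k$.

*Converse.* Suppose that a single code achieves these errors with $n_k\le kL+A\beta_k\sqrt L$. Let

$$S=\log\big(8^{n_k}P(Y^{n_k}|W_{[k]})\big).$$

Summing over output sequences gives

$$s_k\le\mathbb P[S\ge kL-L^{1/4}]+k!\,2^{-L^{1/4}}.\tag{10}$$

Given the messages, $S$ is a sum of independent, uniformly bounded terms and has mean $n_k$. In particular, (10) forces $n_1\ge L/2$ for large $M$.

Define bad slots as in Lemma 3. Each contributes at least $\sigma_{k-1}^2$ to the variance of $S$. If a message vector has at least $\gamma L$ bad slots, the Berry–Esseen theorem bounds the conditional probability in (10) by

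$$\frac12+\frac{A\beta_k}{\sigma_{k-1}\sqrt\gamma}+o(1)=\frac12+\gamma+o(1).$$

Average over the first $\lceil L/2\rceil$ slots as in (4). This gives one distribution $p$ such that, for both $k$, the probability of having fewer than $\gamma L$ bad slots is at most $a_k(p)+4\gamma$. Consequently,

$$1-s_k\ge\phi_k(p)/2-3\gamma-o(1),\qquad k=1,2.$$

By (9), one of these errors exceeds $\epsilon_k$, a contradiction. ∎

### G. Proof of Theorem 6

Set $k_0=0$ and $k_1=1$. Given $k_j$, define

$$\alpha_j=(24Jk_j)^{-2},\qquad\theta_j=\frac{\eta\alpha_j}{2k_j}.$$

Choose $k_{j+1}\ge2k_j$ so large that $e^{-k_{j+1}\theta_j}\le\eta\alpha_{j+1}/2$. This is possible because $\alpha_{j+1}$ decays only polynomially in $k_{j+1}$. Stop at $K=k_J$, and then set $\theta_0=2$ and redefine $\theta_J=0$.

Let $\Sigma_j=k_1+\dots+k_j$ and $L=\log M$. For $k\in(k_{j-1},k_j]$, set

$$\tau_k=\begin{cases}\Sigma_j+\frac14,&j<J,\\[2pt] \Sigma_J-\frac34,&j=J.\end{cases}$$

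Let $c=1/(4\tau_K)$.

*Achievability.* Segment $j$ consists of $\lceil(k_j+\frac1{5J})L\rceil$ slots with Bernoulli$(1-2^{-1/k_j})$ inputs. These inputs give $I_{k_j}=1$, and hence $I_k\ge k/k_j$ for $k\le k_j$.

Omit one segment and send the others in order. Each remaining segment $j<J$ ends by time $(\Sigma_j+\frac15)L+O(1)$. Segment $J$, if present, ends by time $(\Sigma_J-\frac45)L+O(1)$. Lemma 1 gives a $\tau$-fast single code with errors at most $\eta$ for all $k$ outside the omitted group. The decoding times can be chosen to be the same for all $J$ omissions. Let $U$ select the omitted segment uniformly.

*Converse.* Consider a $(1+c)\tau$-fast single code. It has $n_K\le(\Sigma_J-\frac12)L$ and $n_{k_j}\le3k_jL$ for all $j$.

Let $p_i$ be the fraction of codewords with a one in slot $i$. Place slot $i$ in class $j$ if $\theta_j\le p_i<\theta_{j-1}$. The classes partition $[n_K]$, so some class $j$ has at most $(k_j-\frac1{2J})L$ slots.

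Let $k_j$ transmitters be active. Call slot $i$ *exceptional* if $p_i<\theta_j$ and its output is one, or if $p_i\ge\theta_{j-1}$ and its output is zero. By the choice of parameters, each slot is exceptional with probability at most $\eta\alpha_j/2$. By Markov's inequality, with probability at least $1-\eta/2$, at most a fraction $\alpha_j$ of the first $n_{k_j}$ slots are exceptional.

The output is determined by its values in class $j$ and by the set of exceptional slots. The binary entropy function satisfies $h(\alpha)\le2\sqrt\alpha$, so the number of possible exceptional sets is at most

$$2^{3k_jL\,h(\alpha_j)}\le2^{L/(4J)}.$$

Each output sequence contributes at most $k_j!\,2^{-k_jL}$ to the success probability. Hence, for large $M$,

$$s_{k_j}\le\eta/2+k_j!\,2^{-L/(4J)}\le\eta.$$

For a code with finite $\mathcal U$, apply this bound to the most likely value of $U$, which has probability at least $1/|\mathcal U|$. ∎

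## VI. Discussion of the Main Results

### A. The Gap Between $K$ and $K+1$

The last codebook in Theorem 2 is needed because $n_0=1$ and the inactivity test is deterministic given $U$. This restriction cannot simply be dropped. On an admissible RAC, a fixed preamble can perform the inactivity test with error at most any $\delta>0$. Applying the argument of [1, Th. 8] to the remaining $K$ coordinates leaves $K$ codebooks. The cost is $O(1)$ channel uses and an added error of $\delta$.

### B. When a Single Code Is Second-Order Optimal

Theorem 1 shows that the randomness of independently drawn codewords can be removed. In our examples, common randomness is useful because it selects among different ensembles.

If one ensemble is optimal for every $k$, there is nothing to select. Consider the adder-erasure RAC of [1] with $K=2$ and erasure probability in $(0,1)$. Splitting a common codebook at random into two halves gives an ordinary two-transmitter code with error at most $\epsilon_2+o(1)$. The converse of Yavas and Tan for generalized adder channels [15] and the point-to-point converse [16] then bound $k\log M$ by the first two terms of (1), with uniform inputs, plus $o(\sqrt{n_k})$. By Corollary 1, single codes are second-order optimal on this channel.

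### C. Limitations

The channels in Theorems 2–5 are designed for the purpose, and their alphabets depend on the parameters. The channel in Theorem 4(b) is admissible, but we do not claim that it is uniformly friendly. The constant $c$ in Theorems 2, 3, and 6 is independent of $M$ but small. In Theorem 6, $K$ grows very quickly with $J$.

## VII. Conclusion

The achievability theorem of [1] holds without common randomness, but its bound of $K+1$ codebooks cannot be lowered for general RAC codes. With fixed slack in the error probabilities, the worst-case requirement is $\Theta(\log K)$ codebooks. Over finite admissible RACs, using a single code costs a factor of exactly $1/(1-\epsilon)$ in decoding time in the worst case. The corresponding factors for uniformly friendly channels, and for the OR channel in particular, remain open.

## References

[1] R. C. Yavas, V. Kostina, and M. Effros, "Random access channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 67, no. 4, 2021. arXiv:1801.09018.

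[2] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[4] R. C. Yavas, V. Kostina, and M. Effros, "Gaussian multiple and random access in the finite blocklength regime," arXiv:2001.03867.

[5] K.-H. Ngo, A. Lancho, G. Durisi, and A. Graell i Amat, "Unsourced multiple access with random user activity," arXiv:2202.06365.

[6] X. Liu, P. Pascual Cobo, and R. Venkataramanan, "Many-user multiple access with random user activity: Achievability bounds and efficient schemes," arXiv:2412.01511.

[7] S. Chen, M. Effros, and V. Kostina, "Lossless source coding in the point-to-point, multiple access, and random access scenarios," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

[8] N. Elkayam and M. Feder, "Universal decoding via the pairwise error probability," arXiv:2609.27887.

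[9] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[10] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, 1951.

[11] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[12] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[13] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra Appl.*, vol. 199, 1994.

[14] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

[15] R. C. Yavas and V. Y. F. Tan, "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352.

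[16] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.
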